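\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The worst-case distance to optimality of the inexact gradient method with exact line search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the exact worst-case factor by which one gradient step with exact line search changes the distance to the minimizer of an $L$-smooth, $\mu$-strongly convex function. The result covers every condition number and every relative error $\varepsilon<1$ in the search direction. It strictly improves the bound of de Klerk, Glineur and Taylor [\emph{SIAM Journal on Optimization}, 30(3), 2020] wherever that bound applies. For example, Cauchy's method is guaranteed to reduce the distance at each step if and only if $L/\mu<6+4\sqrt2$, which is twice the threshold known before. For $N$ Cauchy steps, we show that the worst-case factor is asymptotic to $\frac{\sqrt{L/\mu}}{1+\sqrt5}\big(\frac{L-\mu}{L+\mu}\big)^N$ as $L/\mu\to\infty$, uniformly in $N$. Finally, we prove that the tight rate for function values remains valid on open convex domains.
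\end{abstract}

\section{Introduction}
We study the gradient method with exact line search for an $L$-smooth, $\mu$-strongly convex function $f$ with gradient $g$ and minimizer $x_*$. The search direction may have a relative error $\varepsilon\in[0,1)$. Throughout,
\[
\kappa=\frac\mu L\in(0,1),\qquad c=\sqrt{1-\varepsilon^2},\qquad
\rho=\frac{1-\kappa+\varepsilon(1+\kappa)}{1+\kappa+\varepsilon(1-\kappa)},\qquad
C=\varepsilon+c\,\frac{1-\kappa}{2\sqrt\kappa}.
\]
For functions on $\R^n$ and $\varepsilon\le 2\sqrt\kappa/(1+\kappa)$, de Klerk, Glineur and Taylor \cite[Theorem 5.1]{KGT20} proved\footnote{The expression for $\rho$ is taken from \cite[Theorem 5.1]{KGT17}. In the arXiv version of \cite{KGT20}, the term $\varepsilon(1+\kappa)$ is misprinted as $\varepsilon(1-\kappa)$.}
\begin{equation}\label{eq:known}
f(x_1)-f(x_*)\le\rho^2(f(x_0)-f(x_*)),\quad
\|g(x_1)\|\le C\|g(x_0)\|,\quad
\|x_1-x_*\|\le C\|x_0-x_*\|.
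\end{equation}
The first two bounds are tight. The authors point out that the third is not, that better guarantees should hold over several iterations, and that their proof of the first bound needs $f$ to be smooth on the whole space. This paper addresses these three points.

\subsection*{Related work}
The bounds \eqref{eq:known} were found by performance estimation \cite{DT,THG}, through a semidefinite relaxation that discards the nonconvex relation between the step and the gradient. We keep this relation. For quadratic functions and $\varepsilon=0$, the sharp one-step factor for the distance is due to Yuan \cite{Yuan}, and the gradient norm was studied by Nocedal, Sartenaer and Zhu \cite{NSZ}. For general functions, the best factor for the distance after $N$ steps that we know of is the smaller of $C^N$ (when it applies) and $\rho^N/\sqrt\kappa$. The latter follows from the rate for function values in \cite{KGT17}.

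Later work on relative errors has mostly concerned prescribed step sizes. Gannot \cite{Gannot} obtained tight one-step distance bounds in that setting, and Uschmajew and Vandereycken \cite{UV} derived rates for function values through a change of metric. See \cite{Zhao,VG} for recent worst-case examples and lower bounds. For open convex domains, Drori \cite{Drori18} showed that the interpolation inequality behind the first bound in \eqref{eq:known} holds for nearby points, but may fail for distant ones.

\subsection*{Outline and contributions of this paper}
Let $R_N$ be the supremum of $\|x_N-x_*\|/\|x_0-x_*\|$ over all dimensions $n$, functions on $\R^n$, starting points and admissible directions, for given $\kappa$ and $\varepsilon$. We prove the following.
\begin{enumerate}
\item We determine $R_1$ for all $\kappa\in(0,1)$ and $\varepsilon\in[0,1)$, as an explicit maximum over at most two real variables (Theorem~\ref{thm:one}). One has $R_1<C$ throughout the range of \eqref{eq:known}.
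\item For $\varepsilon=0$ and $\kappa\to0$, we improve the bound $\rho^N/\sqrt\kappa$ by the factor $1+\sqrt5$, and show that this is optimal for every $N$. For every $\varepsilon$, the order $\rho^N/\sqrt\kappa$ is exact (Theorem~\ref{thm:many}).
\item The factor $\rho^2$ holds on any open convex domain that contains the initial sublevel set (Theorem~\ref{thm:domain}). This is the inequality missing from \cite[Theorem 5.2]{KGT20}.
\end{enumerate}
Sections~\ref{sec:prelim} and~\ref{sec:classes} fix notation and collect inequalities. In Section~\ref{sec:pep} we solve the one-step performance estimation problem without relaxation. The resulting error bounds are given in Section~\ref{sec:bounds}. No proof relies on numerical computation.

\section{Preliminaries}\label{sec:prelim}
Gradients, norms and angles refer to an arbitrary inner product on $\R^n$. Write $f_k=f(x_k)$ and $g_k=g(x_k)$. At iteration $k$, the method selects any $d_k$ with $\|d_k-g_k\|\le\varepsilon\|g_k\|$, and takes for $x_{k+1}$ the minimizer of $f$ on the line $x_k+\R d_k$. Define $\theta,\phi\in[0,\pi/2)$ by
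\[
\sin\theta=\varepsilon,\qquad \sin\phi=\frac{1-\kappa}{1+\kappa}.
\]
The length of $d_k$ is irrelevant. Hence a step from $x_k\ne x_*$ to $x_{k+1}$ is admissible exactly when $x_k-x_{k+1}$ is nonzero, is orthogonal to $g_{k+1}$, and makes an angle of at most $\theta$ with $g_k$. Note that $C=\sin(\theta+\phi)/\cos\phi$, and that the restriction on $\varepsilon$ in \eqref{eq:known} reads $\theta+\phi\le\pi/2$.

In all proofs we normalize $L=1$, $\mu=\kappa$, $x_*=0$ and $f(x_*)=0$. We may still rescale lengths, by replacing $f$ with $t^{-2}f(t\,\cdot)$.

\section{Classes of convex functions}\label{sec:classes}
\subsection{Smooth strongly convex functions}
For an open convex set $D$, let $\F_{\mu,L}(D)$ be the class of differentiable $f:D\to\R$ with $\underline f_y\le f\le\overline f_y$ on $D$ for every $y\in D$, where
\[
\underline f_y(z)=f(y)+\ip{g(y)}{z-y}+\tfrac\mu2\|z-y\|^2,\qquad
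\overline f_y(z)=f(y)+\ip{g(y)}{z-y}+\tfrac L2\|z-y\|^2.
\]
This is the usual class of $\mu$-strongly convex functions with $L$-Lipschitz gradient, as part (b) below confirms. For $f\in\F_{\kappa,1}(D)$, define $p(x)$ and $q(x)$ by
\begin{equation}\label{eq:pq}
x=p(x)+q(x),\qquad g(x)=p(x)+\kappa q(x),
\end{equation}
and write $p_k=p(x_k)$ and $q_k=q(x_k)$. Let $\mathcal B(h)$ be the closed ball with center $\frac{1+\kappa}2h$ and radius $\frac{1-\kappa}2\|h\|$. The next lemma restates known facts \cite{THG,Drori18,WW} in this notation.

\begin{lemma}\label{lem:basic}
Let $f\in\F_{\kappa,1}(D)$ and $x,y\in D$.
\begin{itemize}
\item[(a)] If $q(x)+p(y)\in D$, then
\begin{equation}\label{eq:interp}
f(x)\ge\underline f_y(x)+\tfrac{1-\kappa}2\|p(x)-p(y)\|^2.
\end{equation}
\item[(b)] One has $\ip{p(x)-p(y)}{q(x)-q(y)}\ge0$, or equivalently $g(x)-g(y)\in\mathcal B(x-y)$. In particular, the angle between $g(x)-g(y)$ and $x-y$ is at most $\phi$.
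\item[(c)] If $D=\R^n$ and $g(0)=0$, then $\ip{p(x)}{q(x)}+\ip{p(y)}{q(y)-q(x)}\ge0$.
\end{itemize}
\end{lemma}
\begin{proof}
Inequality \eqref{eq:interp} is $\underline f_y(z)\le\overline f_x(z)$ at $z=q(x)+p(y)$.

By continuity, each point of $D$ has a neighborhood in which (a) applies to both $(x,y)$ and $(y,x)$. The sum of these two inequalities is (b). Since (b) says that $p-q$ is $1$-Lipschitz, it extends along segments to all of $D$.

For (c), put $\chi=(f-\frac\kappa2\|\cdot\|^2)/(1-\kappa)-\frac12\|p\|^2$. Then \eqref{eq:interp} becomes $\chi(x)\ge\chi(y)+\ip{p(y)}{q(x)-q(y)}$. Add this inequality for the pairs $(0,x)$, $(x,y)$ and $(y,0)$.
\end{proof}

Our worst-case examples are built from Moreau envelopes \cite{Moreau}, in the spirit of \cite{THG,Drori17}. For any convex $\psi:\R^n\to\R$, the function
\begin{equation}\label{eq:moreau}
f_\psi(x)=\tfrac\kappa2\|x\|^2+(1-\kappa)\min_z\left\{\psi(z)+\tfrac12\|x-z\|^2\right\}
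\end{equation}
belongs to $\F_{\kappa,1}(\R^n)$. Its gradient at $p+q$ is $p+\kappa q$ whenever $p\in\partial\psi(q)$.

\subsection{Quadratic functions in the plane}
Let $\arg x\in(-\pi,\pi]$ be the polar angle of $x\in\R^2$, and let $\Lambda=\{(a,1):a\in\R\}$. Let $F_\omega$ be the quadratic form whose Hessian has eigenvalue $1$ along $(\cos\omega,\sin\omega)$ and eigenvalue $\kappa$ in the orthogonal direction. For $F_\omega$, the maps $p$ and $q$ are the orthogonal projections on these two directions. Put
\[
\delta(\xi)=\arctan\frac{(1-\kappa)\sin\xi\cos\xi}{\cos^2\xi+\kappa\sin^2\xi},\qquad
\omega_*=\arctan\frac1{\sqrt\kappa}=\frac\pi4+\frac\phi2.
\]
The function $\delta$ is odd, and increases from $-\phi$ to $\phi$ on $[-\omega_*,\omega_*]$. Direct calculation gives the following facts.
\begin{itemize}
\item[(Q1)] At a point of argument $\alpha$, the gradient of $F_\omega$ has argument $\alpha-\delta(\alpha-\omega)$, modulo $2\pi$.
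\item[(Q2)] Let $|\omega|\le\omega_*$. The minimizer of $F_\omega$ on $\Lambda$ is $(-b_\omega,1)$, with gradient $(0,v_\omega)$, where
\[
v_\omega=\frac{\kappa}{\cos^2\omega+\kappa\sin^2\omega}\le\frac{1+\kappa}2,\qquad
b_\omega=\tan\delta(\omega)=(1-v_\omega)\tan\omega.
\]
\item[(Q3)] Let $\tau_0=\sqrt{(1-\varepsilon)/(1+\varepsilon)}$, so that $\rho=(1-\kappa\tau_0^2)/(1+\kappa\tau_0^2)$. For $F_0$, the step from $(\pm\kappa\tau_0,1)$ to $\rho(\mp\kappa\tau_0,1)$ is parallel to $(\pm1,\tau_0)$ and admissible. This is the zigzag of \cite[Example 5.2]{KGT17}.
\end{itemize}

\section{Performance estimation problems}\label{sec:pep}
\subsection{Reduction to the plane}
Consider an admissible step for $f\in\F_{\kappa,1}(\R^n)$ with $x_1\ne0$. The search line then misses the origin. Restricting $f$ to the span of $x_0$ and $x_1$ replaces gradients by their projections, and the step remains admissible. After a change of orthonormal coordinates and a rescaling, we may therefore assume that $n=2$ and
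\begin{equation}\label{eq:normal}
x_0=(a,1),\quad x_1=(-b,1),\quad a+b>0,\quad g_1=(0,v),\quad |\arg g_0|\le\theta.
\end{equation}
The \emph{ratio} of the step is $\|x_1\|/\|x_0\|=\sqrt{(1+b^2)/(1+a^2)}$. Lemma~\ref{lem:basic}(b) with $y=0$ gives
\begin{equation}\label{eq:crude}
\alpha:=\arg x_0\le\theta+\phi,\qquad |b|\le\tan\phi,\qquad (1-v)(v-\kappa)\ge\kappa b^2.
\end{equation}
Thus $b=b_\omega$ for a unique $\omega\in[-\omega_*,\omega_*]$. The last inequality in \eqref{eq:crude} is an equality at $v_\omega$. As $v_\omega\le(1+\kappa)/2$, this is the smaller root, so that inequality implies
\begin{equation}\label{eq:vmin}
v_\omega\le v\le1.
\end{equation}

We will often move the starting point along $\Lambda$.

\begin{lemma}\label{lem:slide}
Let $f\in\F_{\kappa,1}(\R^2)$ have minimizer $0$, and minimizer $(-b,1)$ on $\Lambda$. Suppose that $-\pi/2<\arg g(a,1)\le\theta$. Then
\begin{itemize}
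\item[(a)] $\arg g(a',1)=\theta$ for some $a'\in(-b,a]$;
\item[(b)] $f$ has an admissible step with ratio at least $\sqrt{(1+b^2)/(1+a^2)}$.
\end{itemize}
\end{lemma}
\begin{proof}
The first component of $g(t,1)$ is positive exactly for $t>-b$. On that interval $\arg g(t,1)$ is continuous, and it tends to $\pi/2$ as $t\downarrow-b$. This gives (a).

If $\arg g(a,1)\ge0$, the step from $(a,1)$ to $(-b,1)$ proves (b). Otherwise $\arg g(t,1)=0$ for some $t\in(-b,a)$. Since $\ip{g(x)}x>0$ for $x\ne0$, we have $0<t<a$, and the step from $(t,1)$ proves (b).
\end{proof}

The analysis now depends on whether the step passes $(0,1)$, the point of $\Lambda$ nearest to the minimizer.

\subsection{Steps that do not pass the nearest point}
Define $R_-=\max\{r(\tau):0\le\tau\le1/\sqrt\kappa\}$, where
\begin{equation}\label{eq:Rminus}
r(\tau)=\left(\varepsilon+\frac{c(1-\kappa)\tau}{1+\kappa\tau^2}\right)
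\sqrt{\frac{1+\kappa^2\tau^2}{\kappa^2(c-\varepsilon\tau)^2+(\varepsilon+c\tau)^2}}.
\end{equation}
At $\tau=\tau_0$ the square root equals $1$, and $r(\tau_0)=\rho$.

\begin{proposition}\label{prop:minus}
The largest ratio of a step \eqref{eq:normal} with $b\le0$ is $R_-$. It is attained by a quadratic function, and $R_-<1$.
\end{proposition}
\begin{proof}
Let $\omega\in[-\omega_*,0]$ and $\tau=-\tan\omega$. We write vectors in the eigenbasis of $F_\omega$, rescaled so that the minimizer of $F_\omega$ on $\Lambda$ is $(-\kappa\tau,1)$. The direction of $\Lambda$ becomes $(1,\tau)$, and arguments are still measured from this direction.

The gradient of $F_\omega$ has argument $\theta$ exactly at the points $\lambda(\kappa(c-\varepsilon\tau),\varepsilon+c\tau)$ with $\lambda>0$. Such a point lies on $\Lambda$ when $1/\lambda$ is the first factor in \eqref{eq:Rminus}, and the step from it has ratio $r(\tau)$. So $R_-$ is attained, and $R_-<1$ because $a>-b\ge0$ for these steps. Lemma~\ref{lem:slide}(a) also yields the following:
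\begin{itemize}
\item[$(*)$] If $\omega\in[-\omega_*,0]$ and the gradient of $F_\omega$ at $(a,1)\in\Lambda$ has argument in $(-\pi/2,\theta]$, then $1+b_\omega^2\le R_-^2(1+a^2)$.
\end{itemize}

Now take any step with $b=b_\omega\le0$. In the new coordinates,
\[
x_1=(-\kappa\tau,1),\qquad x_0=x_1+t(1,\tau)=:(P,Q),\qquad g_1=\nu(-\tau,1),
\]
with $t>0$, and $\nu\ge\kappa$ by \eqref{eq:vmin}. We distinguish three cases.

\medskip\noindent\emph{Case 1: $P\ge\sqrt\kappa\,Q$.} Then $\alpha-\omega\le\omega_*$, so $\omega'=\alpha-\omega_*$ lies in $(-\omega_*,\omega]$ and $|b_{\omega'}|\ge|b|$. By (Q1) and \eqref{eq:crude}, the gradient of $F_{\omega'}$ at $x_0$ has argument $\alpha-\phi\in(-\pi/2,\theta]$. Apply $(*)$ to $\omega'$.

\medskip\noindent\emph{Case 2: $\kappa\tau Q\le P<\sqrt\kappa\,Q$.} For $h=(h_1,h_2)$, the point $(h_1,\kappa h_2)$ lies on the boundary of $\mathcal B(h)$, with inward normal $(-h_1,h_2)$. Put $e=g_0-(P,\kappa Q)$. The inclusions $g_0\in\mathcal B(x_0)$ and $g_0-g_1\in\mathcal B(x_0-x_1)$ therefore give
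\[
\ip e{(-P,Q)}\ge0,\qquad \ip e{(-1,\tau)}\ge2\tau(\nu-\kappa)\ge0.
\]
Since $Q-\tau P=1+\kappa\tau^2$, we have
\[
(1+\kappa\tau^2)(-\kappa Q,P)=(P-\kappa\tau Q)(-P,Q)+(\kappa Q^2-P^2)(-1,\tau),
\]
and both coefficients are nonnegative. Hence $\ip{g_0}{(-\kappa Q,P)}=\ip e{(-\kappa Q,P)}\ge0$. Both $g_0$ and the gradient $(P,\kappa Q)$ of $F_\omega$ have arguments in $(-\pi/2,\pi/2)$. It follows that the argument of the latter is at most $\arg g_0\le\theta$, and $(*)$ applies.

\medskip\noindent\emph{Case 3: $P<\kappa\tau Q$}, that is, $t(1-\kappa\tau^2)<2\kappa\tau$. Let $z$ be the unit vector of argument $\theta+\pi/2$. Then $\ip{g_0}z\le0$ and $\ip{g_1}z=c\|g_1\|$. From $g_0-g_1\in\mathcal B(x_0-x_1)$ we obtain
\[
2c\|g_1\|\le\big((1+\kappa)\varepsilon+1-\kappa\big)\|x_0-x_1\|.
\]
As $\nu\ge\kappa$, this gives $t\ge t_0:=2\kappa\tau_0/(1-\kappa\tau_0^2)$. Thus $t_0(1-\kappa\tau^2)<2\kappa\tau$, which forces $\tau>\tau_0$. The expression
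\[
\frac{\|x_0\|^2}{\|x_1\|^2}=1+\frac{2t(1-\kappa)\tau+t^2(1+\tau^2)}{1+\kappa^2\tau^2}
\]
increases with $t$ and with $\tau\in[0,1/\kappa]$. At $(t_0,\tau_0)$ it equals $\rho^{-2}$. So the ratio is at most $\rho\le R_-$.
\end{proof}

\subsection{Steps that pass the nearest point}
Given $(a,b,u,v)$, let $x_0$, $x_1$ and $g_1$ be as in \eqref{eq:normal}, let $g_0=u(c,\varepsilon)$, and define $p_i,q_i$ by \eqref{eq:pq}. Put $w=c((1+\kappa)a+\kappa b)+\varepsilon$ and
\begin{align*}
\Phi_0&=-u^2+(1+\kappa)(ca+\varepsilon)u-\kappa(1+a^2),\\
\Phi_1&=(1-v)(v-\kappa)-\kappa b^2,\\
\Phi_2&=-u^2-v^2+\varepsilon uv+wu+\kappa v-\kappa(1+a^2+ab+b^2).
\end{align*}
These polynomials equal $(1-\kappa)^2$ times $\ip{p_0}{q_0}$, $\ip{p_1}{q_1}$ and $\ip{p_0}{q_0}+\ip{p_1}{q_1-q_0}$, respectively. Define
\begin{equation}\label{eq:Rplus}
R_+^2=\max\left\{\frac{1+b^2}{1+a^2}\;:\;a,b\ge0,\quad\varepsilon a\le c,\quad\Phi_0,\Phi_1,\Phi_2\ge0\right\}.
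\end{equation}
The problem is feasible: take $(c/\varepsilon,0,1/\varepsilon,\kappa)$ if $\varepsilon>0$, and see the proof of Corollary~\ref{cor:cauchy} if $\varepsilon=0$. The maximum exists, since $b$ and $v$ are bounded, $0<u\le(1+\kappa)(ca+\varepsilon)$, and the objective tends to $0$ as $a\to\infty$.

Not every feasible point comes from a function. The next result shows that the optimal value nevertheless does.

\begin{proposition}\label{prop:plus}
Every step \eqref{eq:normal} with $b>0$ has ratio at most $R_+$. Some admissible step in $\R^2$ has ratio at least $R_+$.
\end{proposition}
\begin{proof}
\emph{Upper bound.} Choose $a'$ as in Lemma~\ref{lem:slide}(a), and write $g(a',1)=u(c,\varepsilon)$. By Lemma~\ref{lem:basic}, all three $\Phi_i$ are nonnegative at $(a',b,u,v)$.

If $a'<0$, replace it by $0$. This increases $\Phi_0$. It changes $\Phi_2$ by $|a'|\,[(1+\kappa)cu-\kappa(a'+b)]$, which is nonnegative because strong convexity gives $cu\ge\kappa(a'+b)$. If instead $\varepsilon a'>c$, replace $(a',u)$ by $(c/\varepsilon,1/\varepsilon)$. Then $q_0=0$, so $\Phi_0=0$ and $\Phi_2=\Phi_1\ge0$. In all cases we reach a feasible point of \eqref{eq:Rplus} with the same $b$ and with first entry at most $|a|$.

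\medskip\noindent\emph{Lower bound.} Take an optimal point of \eqref{eq:Rplus}. Suppose first that $\ip{p_0}{q_1}\le0$, and set
\[
\psi(z)=\max\{0,\ \ip{p_0}z,\ \ip{p_1}{z-q_1}\}.
\]
The first piece is active at $0$ because $\Phi_1\ge0$. The second is active at $q_0$ because $\Phi_0,\Phi_2\ge0$, and the third is active at $q_1$ by assumption. Thus $f_\psi$ has gradients $0,g_0,g_1$ at $0,x_0,x_1$, and the step from $x_0$ to $x_1$ has ratio $R_+$.

Suppose now that $\ip{p_0}{q_1}>0$. We show that a quadratic function does at least as badly. Write $b=b_\omega$ with $\omega\in[0,\omega_*]$, and note that $\Phi_1\ge0$ gives \eqref{eq:vmin}. Let $\alpha=\arg x_0\in(0,\pi/2]$ and $\beta=\arg p_0$. We have
\[
\ip{p_0}{x_0}\ge\|p_0\|^2>0,\qquad (1-\kappa)\det(p_0,x_0)=u(c-\varepsilon a)\ge0,
\]
so $\alpha-\pi/2<\beta\le\alpha$. Since $(1-\kappa)q_1=(-b,1-v)$, our assumption reads $(1-v)\sin\beta>b\cos\beta$. Hence $\beta>0$ and $(1-v_\omega)\sin\beta>b\cos\beta$. By (Q2), this gives $\beta>\omega$.

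The projection of $x_0$ on the direction of $p_0$ is $\lambda p_0$ with $\lambda\ge1$. So the gradient of $F_\beta$ at $x_0$ is $\kappa x_0+(1-\kappa)\lambda p_0$. As $\beta\le\alpha$, its argument is at most that of $g_0=\kappa x_0+(1-\kappa)p_0$. In other words, $\alpha-\delta(\alpha-\beta)\le\theta$.

Let $\omega'=\min\{\beta,\omega_*\}\ge\omega$. If $\beta>\omega_*$, then $0\le\alpha-\beta\le\alpha-\omega_*\le\omega_*$, and therefore $\delta(\alpha-\omega_*)\ge\delta(\alpha-\beta)$. In either case, the gradient of $F_{\omega'}$ at $x_0$ has argument in $(-\pi/2,\theta]$, and $b_{\omega'}\ge b$. Lemma~\ref{lem:slide}(b) completes the proof.
\end{proof}

The variables $u$ and $v$ can be eliminated from \eqref{eq:Rplus}. Let $a,b\ge0$ with $\varepsilon a\le c$. Suppose that $\Phi_0$ has real roots in $u$ and $\Phi_1$ has real roots in $v$, as feasibility requires. Let $u_+$ be the larger root of $\Phi_0$ and $v_-$ the smaller root of $\Phi_1$, and put
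\[
\bar u=\min\left\{u_+,\ \max\left\{\frac{w+\varepsilon v_-}2,\ \frac{2w+\varepsilon\kappa}{4-\varepsilon^2}\right\}\right\},\qquad
\bar v=\max\left\{v_-,\ \frac{\kappa+\varepsilon\bar u}2\right\}.
\]
Then $(a,b)$ extends to a feasible point if and only if $\Phi_2(a,b,\bar u,\bar v)\ge0$. Indeed, the derivative of $\max_{v\ge v_-}\Phi_2$ with respect to $u$ is $w-2u+\varepsilon\max\{v_-,(\kappa+\varepsilon u)/2\}$. So $(\bar u,\bar v)$ maximizes $\Phi_2$ over $u\le u_+$, $v\ge v_-$. Since $v_-\ge\kappa$, the value $\bar u$ is at least the mean of the roots of $\Phi_0$. Since $\varepsilon u_+\le\varepsilon\sqrt{1+a^2}\le1$, the value $\bar v$ is at most the mean of the roots of $\Phi_1$. Thus $\Phi_0,\Phi_1\ge0$ at $(\bar u,\bar v)$.

\section{Error bounds from performance estimation}\label{sec:bounds}
\subsection{One iteration}
We can now replace the distance bound in \eqref{eq:known} by the exact worst case.

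\begin{theorem}\label{thm:one}
Let $\kappa\in(0,1)$ and $\varepsilon\in[0,1)$, and let $R_-$ and $R_+$ be given by \eqref{eq:Rminus} and \eqref{eq:Rplus}. For every $f\in\F_{\mu,L}(\R^n)$, one step of the inexact gradient method with exact line search satisfies
\[
\|x_1-x_*\|\le\max\{R_-,R_+\}\,\|x_0-x_*\|.
\]
Equality is attained with $n=2$ and $x_0\ne x_*$, so that $R_1=\max\{R_-,R_+\}$. If $\varepsilon\le2\sqrt\kappa/(1+\kappa)$, then $R_1<C$.
\end{theorem}
\begin{proof}
The bound and its attainment follow from Propositions~\ref{prop:minus} and~\ref{prop:plus}.

Let $\theta+\phi\le\pi/2$, and take a step \eqref{eq:normal} that attains $R_1$. Its ratio is $\sin\alpha\,\sqrt{1+b^2}$. By \eqref{eq:crude} this is at most $C$, and equality requires $\alpha=\theta+\phi$ and $|b|=\tan\phi$.

If $b=-\tan\phi$, then $\tau=1/\sqrt\kappa$ and we are in Case 3 of Proposition~\ref{prop:minus}. The ratio is then at most $\rho=\varepsilon+c(1-\kappa)\tau_0/(1+\kappa\tau_0^2)<C$.

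Suppose that $b=\tan\phi$ and $\alpha=\theta+\phi$. Then each $g_i$ points at the angle $\phi$ clockwise from $x_i$, and $\mathcal B(x_i)$ contains only one such vector. So $g_0$ is the gradient of $F_{\alpha-\omega_*}$ at $x_0$, and $g_1$ is the gradient of $F_{\omega_*}$ at $x_1$. It follows that $\ip{p_0}{q_0}=\ip{p_1}{q_1}=0$, and that $q_0$ and $p_1$ are nonzero with arguments $\theta+\omega_*$ and $\omega_*$. Hence $\ip{p_1}{q_0}>0$, which contradicts Lemma~\ref{lem:basic}(c).
\end{proof}

For Cauchy's method, both maxima are univariate, and the threshold for contraction has a closed form.

\begin{corollary}\label{cor:cauchy}
Let $\varepsilon=0$. For $v\in[\kappa,1]$, put $b(v)=\sqrt{(1-v)(v-\kappa)/\kappa}$ and $a(v)=(\kappa b(v)+2\sqrt v)/(1-\kappa)$. Then
\[
R_1^2=\max\left\{\max_{0\le z\le1/\kappa}\frac{(1-\kappa)^2z(1+\kappa^2z)}{(1+\kappa z)^2(\kappa^2+z)},\ \max_{\kappa\le v\le1}\frac{1+b(v)^2}{1+a(v)^2}\right\}.
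\]
In particular, $R_1<1$ if and only if $L/\mu<6+4\sqrt2$.
\end{corollary}
\begin{proof}
The first term is $R_-^2$, with $z=\tau^2$. In \eqref{eq:Rplus}, $\Phi_2$ decreases in $v\ge\kappa$. We may thus assume $\Phi_1=0$, that is, $b=b(v)$. Then
\[
\Phi_2=\tfrac14\big((1-\kappa)a-\kappa b\big)^2-v-(u-w/2)^2.
\]
As $a\ge0$ and $\kappa b<2\sqrt v$, feasibility requires $a\ge a(v)$. Conversely, $a=a(v)$ and $u=w/2=a-\sqrt v$ give $\Phi_2=0$ and $\Phi_0=\kappa b\sqrt v+v-\kappa\ge0$. This proves the formula.

Since $R_-<1$, we have $R_1\ge1$ exactly when $b(v)\ge a(v)$ for some $v$, that is, when $(1-2\kappa)b(v)\ge2\sqrt v$. With $k=\sqrt\kappa$, the maximum of $b(v)/\sqrt v$ is $(1-k)/k$, attained at $v=k$. The condition becomes
\[
0\le(1-2k^2)(1-k)-2k=(1+k)(2k^2-4k+1).
\]
This holds exactly when $k\le1-1/\sqrt2$, or $1/\kappa\ge6+4\sqrt2$.
\end{proof}

For comparison, \eqref{eq:known} guarantees contraction only if $L/\mu<3+2\sqrt2$. For $L/\mu=10$ one finds $R_1\approx0.92$ and $C\approx1.42$, and for $L/\mu=100$ one finds $R_1\approx3.03$ and $C=4.95$.

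\subsection{Several iterations}
The first step may thus increase the distance by a factor of order $1/\sqrt\kappa$. In the worst case this loss is never recovered, and for $\varepsilon=0$ we identify its asymptotic size.

\begin{theorem}\label{thm:many}
\begin{itemize}
\item[(a)] Let $\varepsilon=0$, $\kappa\le1/40$ and $A=(1+\kappa)^2/(1+\sqrt5)^2$. Then $\kappa R_1^2\le A+\kappa$, and
\[
\kappa R_N^2\le(1+40\kappa)\,(2/\kappa)^{\kappa}A\,\rho^{2(N-2)}\qquad(N\ge2).
\]
\item[(b)] For every fixed $\varepsilon\in[0,1)$,
\[
\liminf_{\kappa\to0}\ \inf_{N\ge1}\ \sqrt\kappa\,\rho^{-N}R_N\ge\frac1{1+\sqrt5}.
\]
\end{itemize}
Consequently, for $\varepsilon=0$ and $\kappa\to0$, one has $R_N=\dfrac{1+o(1)}{1+\sqrt5}\,\dfrac{\rho^N}{\sqrt\kappa}$, uniformly in $N\ge1$.
\end{theorem}
\begin{proof}
Part (b) is proved in Appendix~\ref{app}. For (a), assume $\|x_0\|=1$ and $x_N\ne0$. Write $x_{k+1}=x_k-\gamma_kg_k$, and set
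\[
s_k=\kappa\gamma_k,\qquad G_k=\|g_k\|,\qquad V_k=f_k+\tfrac\kappa2\|x_k\|^2.
\]
Strong convexity gives $\kappa\|x_k\|^2\le V_k$. Smoothness gives $G_k^2\le2f_k$ and $G_k^2\le\ip{g_k}{x_k}$. By \eqref{eq:interp} for the pair $(0,x_k)$,
\begin{equation}\label{eq:V}
V_k\le\ip{g_k}{x_k}-\tfrac12\|g_k-\kappa x_k\|^2\le(1+\kappa)\ip{g_k}{x_k}-\tfrac12G_k^2.
\end{equation}
In particular, $V_k\le G_k\|x_k\|$, so $w_k:=G_k^2/V_k$ lies in $[\kappa,2]$.

Successive gradients are orthogonal. Lemma~\ref{lem:basic}(b) for $(x_k,x_{k+1})$ therefore reads $(1-s_k)(\gamma_k-1)G_k^2\ge G_{k+1}^2$. Hence $0<s_k<1$ and
\begin{equation}\label{eq:gamma}
\gamma_k\ge1+G_{k+1}^2/G_k^2\ge2+\ln(G_{k+1}^2/G_k^2).
\end{equation}
Applying \eqref{eq:interp} to the same pair and expanding $\|x_{k+1}\|^2$, we get
\begin{equation}\label{eq:decrease}
V_k-V_{k+1}\ge s_k\ip{g_k}{x_k}+\tfrac12\big((1-s_k)^2G_k^2+G_{k+1}^2\big)\ge\tfrac12(G_k^2+G_{k+1}^2).
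\end{equation}

\medskip\noindent\emph{The first two steps.} Let $E=V_1-\frac12G_1^2>0$ and $\xi_i=\ip{g_i}{x_0}/G_i$ for $i=0,1$. Then $\xi_0^2+\xi_1^2\le1$ and $\ip{g_1}{x_1}=\xi_1G_1$. By \eqref{eq:V} and \eqref{eq:decrease},
\[
E+G_1^2\le(1+\kappa)\xi_1G_1,\qquad
E+G_1^2\le(1+\kappa)\xi_0G_0-G_0^2\le\tfrac14(1+\kappa)^2\xi_0^2.
\]
It follows that
\[
(1+\kappa)^2\ge4(E+G_1^2)+\frac{(E+G_1^2)^2}{G_1^2}=6E+5G_1^2+\frac{E^2}{G_1^2}\ge(6+2\sqrt5)E,
\]
that is, $E\le A$. Inequality \eqref{eq:interp} for $(x_1,0)$ gives $\kappa\|x_1\|^2\le E+\kappa\ip{g_1}{x_1}$. Since $\ip{g_1}{x_1}\le G_1\le\sqrt{2f_0}\le1$, this settles $N=1$. For $N\ge2$, \eqref{eq:decrease} gives $V_2\le E\le A$.

\medskip\noindent\emph{The remaining steps.} Let $\eta=1+40\kappa\le2$. Let $M$ be the first index in $\{2,\dots,N\}$ with $\eta\kappa\|x_M\|^2>V_M$, or $M=N$ if there is none. For $2\le k<M$, Bessel's inequality and \eqref{eq:V} give
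\[
\frac{V_k}{\eta\kappa}\ge\|x_k\|^2\ge\frac{\ip{g_k}{x_k}^2}{G_k^2}+\frac{\ip{g_{k+1}}{x_{k+1}}^2}{G_{k+1}^2}\ge\frac{4V_{k+1}^2}{G_k^2+G_{k+1}^2}.
\]
Put $\lambda_k=1-V_{k+1}/V_k$. The first inequality in \eqref{eq:decrease} shows that $s_k\le\lambda_k$, and then that
\[
\lambda_k\ge s_k+2\eta\kappa(1-\lambda_k)^4\ge s_k+2\eta\kappa-16\kappa\lambda_k.
\]
We insert \eqref{eq:gamma} and use $\lambda_k\le\ln(V_k/V_{k+1})$ to find
\[
(1+17\kappa)\ln\frac{V_k}{V_{k+1}}\ge4\kappa(1+20\kappa)+\kappa\ln\frac{w_{k+1}}{w_k}.
\]
Now $4\kappa(1+20\kappa)/(1+17\kappa)\ge4\kappa/(1-\kappa)\ge\ln\rho^{-2}$. Summing over $k$ therefore yields
\[
V_M\le(2/\kappa)^\kappa\rho^{2(M-2)}A.
\]
If $M=N$, we conclude from $\kappa\|x_N\|^2\le V_N$. Otherwise $2f_M<(2-1/\eta)V_M\le\eta V_M$, and the first bound in \eqref{eq:known} gives $\kappa\|x_N\|^2\le2f_N\le\eta\rho^{2(N-M)}V_M$.
\end{proof}

\subsection{Open convex domains}
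On a general domain, \eqref{eq:interp} may fail \cite{Drori18}. The rate for function values survives, because a weaker inequality suffices whenever Lemma~\ref{lem:basic}(a) is unavailable.

\begin{theorem}\label{thm:domain}
Let $D$ be open and convex, $f\in\F_{\mu,L}(D)$ and $x_0\in D$. Assume that $S=\{x\in D:f(x)\le f(x_0)\}$ is closed in $\R^n$. For every $\varepsilon\in[0,1)$, one step of the inexact gradient method with exact line search satisfies
\[
f(x_1)-f(x_*)\le\rho^2(f(x_0)-f(x_*)),\qquad
\|g(x_1)\|\le\frac{\sin\min\{\theta+\phi,\pi/2\}}{\cos\phi}\,\|g(x_0)\|.
\]
\end{theorem}
\begin{proof}
The set $S$ is compact, so $x_*$ and $x_1$ exist in $D$. Assume $x_0\ne x_*$, and let $\theta'\le\theta$ be the angle between $d_0$ and $g_0$. The component of $g_0-g_1$ along $d_0$ is $\|g_0\|\cos\theta'$. By Lemma~\ref{lem:basic}(b), its orthogonal component is at most $\tan\phi$ times as long. Hence $\|g_1\|\le(\sin\theta'+\cos\theta'\tan\phi)\|g_0\|$, which implies the second bound.

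\medskip\noindent\emph{Reduction to $\varepsilon=0$.} We use the change of metric from \cite{KL,UV}. By \cite[Lemma 2.3]{KL}, there is a self-adjoint $B$ with $I\preceq B\preceq\tau_0^{-2}I$ such that $Bd_0$ is a positive multiple of $g_0$. For the inner product $\ip{\cdot}{B\cdot}$, the step is an exact gradient step, and $f\in\F_{\tau_0^2\mu,L}(D)$. In view of the expression for $\rho$ in (Q3), we may assume $\varepsilon=0$.

Normalize $\|g_0\|=1$, write $x_1=x_0-\gamma g_0$, and set
\[
m=\frac{1+\kappa}2,\qquad y=\kappa(\gamma-1),\qquad W=\frac{\|g_1+yg_0\|}{1-\kappa},\qquad E=2\kappa(f_0-f_1)+\|g_1\|^2.
\]
Since $g_0\perp g_1$, we have $\|g_1\|^2=(1-\kappa)^2W^2-y^2$ and
\[
K:=(1-\kappa)\|p_0-p_1\|^2=(1-\kappa)(1+W^2)-2y.
\]

\medskip\noindent\emph{Valid inequalities.} If $x\in S$ and $\overline f_x(z)\le f_0$, then $z\in S$. Indeed, $\overline f_x\le f_0$ on the segment $[x,z]$. So $[x,z]\cap D=[x,z]\cap S$, and this nonempty set is both open and closed in the segment.

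Let $j\in\{0,1\}$. Taking $x=x_j$ and $z=x_j-g_j$ shows that $\|g_j\|^2\le2f_j$. Also $\|p_j\|\le\|g_j\|$ by Lemma~\ref{lem:basic}(b). Thus $\overline f_{x_*}(p_j)\le f_0$, and $p_j\in D$. So \eqref{eq:interp} holds for the pair $(0,x_j)$, where it reads $2\kappa f_j\le\|g_j\|^2-(1-\kappa)\|p_j\|^2$. For $s\in[0,1]$, we have $(1-s)\|p_0\|^2+s\|p_1\|^2\ge s(1-s)\|p_0-p_1\|^2$, and therefore
\[
2\kappa f_0\le1-s+sE-s(1-s)K.
\]
Because $1-\rho^2=\kappa/m^2$, it suffices to find $s\in[0,1]$ with
\[
\Psi(s):=\frac{m^2}\kappa\big(E-(1-\kappa)^2W^2+y^2\big)-(1-s)-sE+s(1-s)K\ge0.
\]
This expression is nondecreasing in $E$, since $m^2\ge\kappa$.

For $\|h\|\le1$, the point $z=x_0-g_0+h$ has $\overline f_{x_0}(z)\le f_0$, so it lies in $D$. The inequality $\underline f_{x_1}(z)\le\overline f_{x_0}(z)$ then reads
\begin{equation}\label{eq:E}
E\ge\|g_1+yg_0+\kappa h\|^2+\kappa(1-\|h\|^2).
\end{equation}
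We take $h$ of length $\min\{W,1\}$ in the direction of $g_1+yg_0$.

\medskip\noindent\emph{Case 1: $W\le1$.} Here \eqref{eq:E} gives $E\ge(1-\kappa)W^2+\kappa$. With the weight $s=m$ used in \cite{KGT17}, substitution yields $\Psi(m)\ge(my-\kappa(1-m))^2/\kappa\ge0$.

\medskip\noindent\emph{Case 2: $W>1$.} Here \eqref{eq:E} gives $E\ge t^2$, where $t=(1-\kappa)W+\kappa>1$. Moreover,
\[
K=\frac{(t-1)^2}{1-\kappa}+2(t-\kappa)-2y\ge1+t^2-2\kappa-2y.
\]
For $0\le s\le m$, we have $\frac{m^2}\kappa y^2-2s(1-s)y\ge-\kappa(1-s)^2$. With $H(t)=1-\kappa+t^2$, these three inequalities combine to
\[
\Psi(s)\ge m^2(2t-\kappa)-2m+2s-s^2H(t).
\]
Since $m(2-\kappa)\ge1$, we have $mH(t)\ge1+(t^2-1)/2\ge t$ for all $t\ge1$. So $s=1/H(t)$ is at most $m$, and for this choice
\[
\Psi(s)\ge J(t):=m^2(2t-\kappa)-2m+1/H(t).
\]
Finally, $J(1)=(m(2-\kappa)-1)^2/(2-\kappa)\ge0$, and $J'(t)=2m^2-2t/H(t)^2\ge0$ for $t\ge1$.
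\end{proof}

Both bounds are tight. The first is attained in (Q3). The second is attained by $F_{-\omega_*}$, started at the point of $\Lambda$ where the gradient has argument $\min\{\theta,\pi/2-\phi\}$, since then $\arg(g_0-g_1)=-\phi$. For $\theta+\phi\le\pi/2$ the second bound is that of \cite{KGT20}.

The theorem also applies to Newton's method. By \cite[Section 3.3]{KGT20}, a self-concordant function is smooth and strongly convex on its Dikin ellipsoid of radius $\sigma<1$ at $x_0$, with $\kappa=(1-\sigma)^4$ in the local inner product. If this ellipsoid contains the sublevel set of $x_0$, an inexact Newton step with exact line search therefore multiplies the optimality gap by at most $\rho^2$.

\section{Concluding remarks}
With Theorems~\ref{thm:one} and~\ref{thm:domain}, the exact one-step worst case on $\R^n$ is known for all three measures in \eqref{eq:known} and all $\varepsilon<1$. We have not settled two related questions. For $\varepsilon>0$, our results only place the asymptotic constant in front of $\rho^N/\sqrt\kappa$ between $1/(1+\sqrt5)$ and $1$. Also, Theorem~\ref{thm:one} relies on Lemma~\ref{lem:basic}(c), and we do not know whether the same distance factor holds on every open convex domain.

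\appendix
\section{Worst-case example for Theorem~\ref{thm:many}}\label{app}
We construct a function on $\R^3$ for which the first step moves far from the minimizer and the second lands on the zigzag (Q3). The function does not depend on $N$.

Fix $\varepsilon$ and $\gamma>1$. Put $k=\sqrt\kappa$, $\beta=5^{-1/4}$ and $u=\sqrt{\gamma(1+\beta^2)}$, and define
\begin{align*}
x_2&=(k\tau_0,\,1/k,\,0), & g_2&=(k\tau_0,\,k,\,0),\\
x_1&=x_2+\gamma g_1, & g_1&=(-k/\tau_0,\,k,\,\beta),\\
x_0&=(0,\,-2u,\,\zeta), & g_0&=u\,(x_0-x_1)/\|x_0-x_1\|,
\end{align*}
where $\zeta$ is determined by $\ip{g_1}{x_0-x_1}=0$. Note that $g_1\perp g_2$. Define $p_i,q_i$ by \eqref{eq:pq}, so that $p_2=(k\tau_0,0,0)$ and $q_2=(0,1/k,0)$. As $\kappa\to0$, we have $\zeta\to\zeta_0:=(1+\gamma\beta^2)/\beta$ and
\[
p_0\to(0,-u,0),\quad q_0\to(0,-u,\zeta_0),\quad p_1\to(0,0,\beta),\quad q_1-q_2\to(0,0,(\gamma-1)\beta).
\]
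Moreover, $\ip{p_2}{q_2}=0$ and $\ip{p_1}{q_2}=-\kappa\gamma/(1-\kappa)<0$ for every $\kappa$. The limits of the inner products $\ip{p_i}{q_j}$ are therefore
\[
\begin{array}{c|ccc}
 & q_0 & q_1 & q_2\\ \hline
p_0 & \gamma+\gamma\beta^2 & -\infty & -\infty\\
p_1 & 1+\gamma\beta^2 & (\gamma-1)\beta^2 & 0\\
p_2 & 0 & 0 & 0
\end{array}
\]

Let $\psi(z)=\max\{\ip{p_0}z,\ip{p_1}z,|\ip{p_2}z|\}$. For all small $\kappa$, the table shows that $p_0\in\partial\psi(q_0)$ and $p_1\in\partial\psi(q_1)$. Since $\ip{p_0}{q_2}$ and $\ip{p_1}{q_2}$ are negative, $\partial\psi(tq_2)$ contains the segment $[-p_2,p_2]$ for every $t\ge0$.

Thus the function $f_\psi$ of \eqref{eq:moreau} has minimizer $0$ and gradients $g_0,g_1,g_2$ at $x_0,x_1,x_2$. The steps $x_0\to x_1\to x_2$ are Cauchy steps, so they are admissible for every $\varepsilon$. At the points
\[
x_j=\rho^{j-2}\big((-1)^jp_2+q_2\big),\qquad j\ge2,
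\]
the gradient of $f_\psi$ agrees with that of $F_0$ in the first two coordinates, and its third coordinate vanishes. By (Q3), these points continue the trajectory.

Hence $\|x_N\|\ge\rho^N/\sqrt\kappa$ for every $N\ge1$. On the other hand, $\|x_0\|^2\to4\gamma(1+\beta^2)+\zeta_0^2$ as $\kappa\to0$. As $\gamma\downarrow1$, this limit tends to $6+5\beta^2+\beta^{-2}=(1+\sqrt5)^2$, which proves Theorem~\ref{thm:many}(b).\qed

\end{document}
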